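\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inlinetitle}[1]{\smallskip\noindent\textbf{\emph{#1}.}}
\allowdisplaybreaks

\begin{document}

\title{Node-level Anomaly Detection under Traffic Drift: Minimax Rates and the Price of Aggregating a Clique Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to tell node faults from changes of traffic in a network observed as a \emph{clique stream} of independent events. We impose no parametric model on the traffic and no invariance of conditional probabilities. Instead, faults strike at random: each of the $N$ nodes stays intact independently with a known probability $\gamma$, which may be small. Suppose first that faulty nodes lose receptions independently, at unknown rates, and that the training and test traffic share a fraction $1/\rho\le1/2$ of their mass, the rest being arbitrary. From $\rho N$ events per stream, a linear-time algorithm then recovers the loss rates with average error $O(\sqrt{\log\rho/(\gamma d)})$. Here nodes are weighted by their volume in the shared traffic, and $d$ is its mean clique size. This rate is minimax optimal for $\gamma\le1/2$ and $\rho\ge20$. We also find the minimax rate for predicting node volumes when the faulty nodes are adversarial, those that can inflate their volume are rarer than the intact ones, and the drift has $\chi^2$-divergence at most $\rho-1$. In this second setting we determine the price of aggregation. If the training stream is replaced by its exact co-occurrence rates up to order $r$, then $\log\rho$ becomes $\min_{1\le k\le r/2}k\rho^{1/k}$, which equals $\rho$ for the usual weighted graph. In the worst case, the clique stream therefore tolerates exponentially more drift than the graph.
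\end{abstract}

\section{Introduction}
When a base station receives fewer messages than usual, either it is failing or the devices around it have changed their activity. Separating these two explanations is the basic difficulty of node-level monitoring. Le Bars and Kalogeratos \cite{lebars} proposed to address it by keeping, for every communication event, the set of nodes that took part in it. They argued that this \emph{clique stream} copes with non-stationary traffic better than the aggregated graphs of earlier work, and supported the claim with experiments on a sensor network.

Their guarantee is asymptotic in the training size. It assumes that the probability that a node takes part in an event, given the other participants, is the same at training and test time. This assumption is hard to maintain for a whole network. Two strictly positive laws with the same conditional probabilities at every node are equal \cite{brook}, so no drift would be left. Moreover, a fault at one node generally changes the conditional probabilities of its neighbors. Two questions thus remain. Can faults be separated from drift without any such invariance? And is the clique stream provably better for this purpose than the aggregated graph?

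In this work we answer both, under the assumption that the \emph{locations} of the faults are random and independent. The traffic may have any dependence across nodes, and most nodes may be faulty. Our guarantees bound the error averaged over the nodes. When faulty nodes lose receptions independently, it is enough that the training and test traffic overlap. Almost all of the test traffic may be new, and almost all of the training traffic may have disappeared. With long enough streams, an overlap of $1/\rho$ costs only $\log\rho$. This cost is weighed against $\gamma d$, the mean number of intact nodes that witness a shared event. The required number of events is linear in the network size. When the drift has bounded $\chi^2$-divergence, a similar result holds for adversarial faults.

For bounded drift we then find, up to universal constants, the best error attainable from the exact co-occurrence rates of the training traffic, at every order of aggregation. The weighted graph pays $\rho$ where the clique stream pays $\log\rho$. Adding the rates of all triples does not improve the order. Matching the stream requires the rates of sets of $\Theta(\log\rho)$ nodes.

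\section{Related Work}
Classical node-level detectors work on weighted graphs whose edges count the events shared by two nodes \cite{heard,priebe,wang}; see \cite{ranshous} for a survey. Methods that separate a change of interest from a change of population differ mainly in what they hold fixed:
\begin{itemize}
\item \emph{Conditional laws.} This is the approach of \cite{lebars} and of feature shift localization \cite{kulinski}.
\item \emph{The fault-free population.} Zhou, Balakrishnan and Lipton \cite{zhou} study coordinates that are independently zeroed at unknown rates, which is our first fault mechanism. Their fault-free law is the same in both samples, so relative rates are ratios of marginals. This is the case $\rho=1$ below.
\item \emph{A model of the shift.} Examples are latent subgroups with proxies \cite{alab}, mixture models for batch correction \cite{cao}, and random perturbations of the population \cite{jin}.
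\end{itemize}
We know of no earlier rates for the case where the two populations are unstructured and merely overlap. The information lost by projecting a hypergraph has been studied for hyperedge prediction \cite{yoon}, community detection \cite{ruggeri} and classification \cite{bench}. Those works do not concern fault detection under drift.

Several of our tools are classical. Our first algorithm uses multiplicative updates and an entropy potential \cite{kivinen}, in the linear form of \cite{prod}, with unequal steps as in noise-tolerant perceptrons \cite{bylander}. Its new element is an exchange of weight between the two streams that conserves the total weight and needs no knowledge of the loss rate. Our second method combines entropy balancing \cite{hainmueller} with the quantile loss \cite{koenker}. It treats nodes as the examples of a learning problem, as \cite{chen} does with time periods in synthetic control. Regression with adversarial responses at random positions is studied in \cite{ckmy}. Lemma~\ref{lem:hide} follows the duality and hypercontractivity argument of O'Donnell and Zhao \cite{oz}.

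\section{Model Description and Methodology}

\subsection{The model}
The network has $N$ nodes. As in \cite{lebars}, an event is described by its \emph{fingerprint} $X\in\{0,1\}^N$, where $X^{(j)}=1$ when node $j$ takes part. The clique size is $|X|=\sum_jX^{(j)}$, and the empty fingerprint is allowed. Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\begin{assumption}
The training stream $X^0_1,\dots,X^0_{n_0}$ is i.i.d.\ with law $P$. The fault-free test stream $X_1,\dots,X_{n_t}$ is i.i.d.\ with law $Q$ and is independent of the training stream. We observe the training stream and a \emph{recorded} version $Y_1,\dots,Y_{n_t}$ of the test stream. Both $P$ and $Q$ are unknown.
\end{assumption}

\begin{definition}
(Common component): A probability law $R$ is a $\rho$-common component if $R(x)\le\rho\min\{P(x),Q(x)\}$ for all $x$. We write $p_j=\E_RX^{(j)}$ for the volume of node $j$ in it.
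\end{definition}

Such a component exists exactly when the total variation distance between $P$ and $Q$ is at most $1-1/\rho$. Its mean clique size is $\sum_jp_j$.

\begin{definition}
(Model I, overlap and independent losses): Fix unknown levels $\theta^-_1,\dots,\theta^-_N\in[0,1]$. Each node is \emph{intact} with probability $\gamma>0$, independently of the other nodes and of the streams. Set $\theta_j=1$ if $j$ is intact and $\theta_j=\theta_j^-$ otherwise. Node $j$ records each of its receptions independently with probability $\theta_j$. For a $\rho$-common component with $\sum_jp_j\le d$, the risk of an estimator $\widehat\theta$ is
\[
\frac1d\,\E\sum_jp_j\,|\widehat\theta_j-\theta_j|.
\]
\end{definition}

\begin{definition}
(Model II, bounded drift and adversarial faults): Cliques have size at most $d$ under $P$ and $Q$, and $\sum_xQ(x)^2/P(x)\le\rho$. Independently of the other nodes and of the streams, each node is \emph{intact} with probability $\gamma$, \emph{rogue} with probability $\beta<\gamma$, and \emph{lossy} otherwise. A possibly randomized adversary sees the streams and all statuses. It may delete any receptions at lossy nodes and rewrite the records of rogue nodes at will. Let $\mu_j=\E_QX^{(j)}$. A \emph{predictor} computes each $\widehat\mu_j$ without reading the test record of node $j$. Its risk is
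\[
\frac1d\,\E\sum_j|\widehat\mu_j-\mu_j|.
\]
We write $\kappa=(\gamma-\beta)^2/\gamma$, so that $\kappa=\gamma$ when $\beta=0$.
\end{definition}

Methods may be randomized, and they know $d,\rho,\gamma,\beta$. The \emph{minimax risk} is the best risk that can be guaranteed over everything else in the model, including $R$ in Model~I.

As an example, let the training traffic be an equal mixture of $K$ regimes, such as the clusters of devices simulated in \cite{lebars}. Any other mixture $Q$ of these regimes satisfies $Q\le KP$. The drift conditions of both models then hold with $\rho=K$, whatever $N$ is. If $99\%$ of the test traffic is replaced by something arbitrary, Model~I still applies with $\rho=100K$.

\subsection{Methodology}
\inlinetitle{Weight exchange (Model I)}
If both streams could be reweighted to follow $R$, then $\theta_j$ would be a ratio of weighted volumes. Since $R$ is unknown, we adjust the weights while passing once through the nodes.

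Fix a step $\eta\in(0,1/16]$, and put $\tau=\gamma/8$, $T=1/(1-8\eta)$ and $\bar v=\rho/n_t$. Training events start with weights $w_i=1/n_0$, and test events with weights $v_i=1/n_t$. For $j=1,\dots,N$, output $\widehat\theta_j=1$ if node $j$ appears in no training event. Otherwise do the following.
\begin{enumerate}
\item Let $h=\min\{1,\bar v/\sum_iw_iX_i^{0,(j)}\}$, and update $w_i\leftarrow w_i(1+hX_i^{0,(j)})$.
\item Compute
\[
a=\sum_iw_iX_i^{0,(j)},\qquad z=\frac1a\sum_iv_iY_i^{(j)},
\]
and output $\widehat\theta_j=\min\{1,z\}$.
\item Let $s=\tau\eta$ if $z\le T$, and $s=-\eta/z$ otherwise. Update
\begin{align*}
w_i&\leftarrow w_i\big(1-szX_i^{0,(j)}\big),\\
v_i&\leftarrow\min\big\{\bar v,\ v_i\big(1+sY_i^{(j)}\big)\big\}.
\end{align*}
\end{enumerate}
Step 3 usually takes a small step towards explaining the test stream with fewer losses. When a node appears to record clearly more than it receives, which is impossible, it takes a larger step back. Step 1 and the cap $\bar v$ control the sampling noise. Round $j$ touches only the events that contain $j$. The number of arithmetic operations is thus linear in $N$, the number of events and the number of receptions.

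\inlinetitle{Quantile balancing (Model II)}
Let $y=n_t^{-1}\sum_iY_i$ be the vector of recorded volumes. Split the nodes into two parts by fair coin tosses. For each part $V$, let $u^V$ minimize $L_V(u)+J(u)$ over $[0,1]^N$, where
\begin{equation}\label{eq:loss}
L_V(u)=\frac{\gamma+\beta}{4}\sum_{j=1}^Nu_j+\sum_{j\in V}(y_j-u_j)^+
\end{equation}
and
\begin{equation}\label{eq:pen}
J(u)=\min_w\Big\{\lambda\sum_iw_i\log(n_0w_i)+\nu\Big\|u-\sum_iw_iX_i^0\Big\|_2^2\Big\}.
\end{equation}
The minimum is over probability vectors, so this is a convex program in $(u,w)$. The prediction is $\widehat\mu_j=u_j^V$, where $V$ is the part that does not contain $j$.

\subsection{Model-free guarantees}

\begin{theorem}\label{thm:one}
In Model I, let $\rho\ge1$ and
\[
H=\log\rho+\frac{N\rho}{n_0}+\frac{N\rho}{n_t}.
\]
For all $P,Q,\theta^-$ and every $\rho$-common component, weight exchange satisfies
\begin{equation}\label{eq:one}
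\E\sum_jp_j|\widehat\theta_j-\theta_j|\le35\eta\sum_jp_j+\frac{16H}{\gamma\eta}.
\end{equation}
With $\eta=\min\{1/16,\sqrt{H/(\gamma d)}\}$, its risk is at most $51\sqrt{H/(\gamma d)}$.
\end{theorem}

\begin{proof}[Proof outline]
Full proofs of all the theorems are in the Appendix. We measure the distance from the current weights to those that would turn both streams into $R$. Before capping, Step 3 conserves the total weight. To first order it therefore reduces this distance by $p_js(\theta_j-z)$, whatever the traffic outside $R$ is. Averaged over the status of node $j$, this gain pays for the error at $j$. The total expected gain is at most $2\log\rho$.
\end{proof}

\begin{theorem}\label{thm:two}
In Model II, let $\rho\ge2$. If $\log(1+4\rho)\le\gamma d$, quantile balancing with the values of $\lambda,\nu$ given in the Appendix has risk at most
\begin{equation}\label{eq:two}
C\sqrt{\frac{\log\rho+N\rho/n_0+N/n_t}{\kappa d}}.
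\end{equation}
Otherwise the zero predictor satisfies this bound.
\end{theorem}

\begin{proof}[Proof outline]
Whatever the adversary does, the excess of (\ref{eq:loss}) dominates a random function whose mean is a multiple of the $\ell_1$ error. The fluctuations of this function are controlled by the convex conjugate of $J$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le d\le N$ be integers. In Model I with $\gamma\le1/2$ and $\rho\ge20$, the minimax risk is at least
\[
c\min\Big\{1,\ \sqrt{\frac{\log\rho}{\gamma d}}+\sqrt{\frac Nd\Big(\frac\rho{n_0}+\frac\rho{n_t}\Big)}\Big\}.
\]
In Model II with $\rho\ge2$, it is at least
\[
c\min\Big\{1,\ \sqrt{\frac{\log\rho}{\kappa d}}+\sqrt{\frac Nd\Big(\frac\rho{n_0}+\frac1{n_t}\Big)}\Big\}.
\]
\end{theorem}

\inlinetitle{Remarks on Theorems \ref{thm:one}--\ref{thm:lower}}
In the stated ranges, the upper and lower bounds match in all parameters once $n_0,n_t\ge\rho N$. For fixed $\gamma$ and $\beta$ they match at all sample sizes, since a risk of $1$ is always attainable. We do not determine how the sampling terms depend on $\gamma$ and $\beta$.

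The estimates yield detectors directly. In Model I, flag node $j$ when $\widehat\theta_j<1-\varepsilon/2$. A false alarm at a node with $\theta_j=1$, or a miss at a node with $\theta_j\le1-\varepsilon$, requires an error of at least $\varepsilon/2$. Hence the misjudged nodes carry an expected $R$-volume of at most $102\,d\sqrt{H/(\gamma d\varepsilon^2)}$. A single run satisfies (\ref{eq:one}) for every $\rho$-common component, including those confined to one region of the network.

In Model II, the residual $y_j-\widehat\mu_j$ serves as the anomaly score, as in \cite{lebars}. Changing the record of node $j$ does not change $\widehat\mu_j$. The case $\gamma=1$ therefore also covers an isolated fault of any kind in an otherwise healthy network.

Some assumption on the location of faults is necessary. Let $Q'$ be obtained from $Q$ by a fixed pattern of losses, and let $P=(Q+Q')/2$. Traffic $Q$ with these losses and traffic $Q'$ with no loss produce the same data, and both have $\rho=2$.

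\section{Comparison with Aggregated Representations}

\subsection{The competitors}
We compare the clique stream with all methods that know the normal traffic only through co-occurrence rates.

\begin{definition}
(Aggregate of order $r$): The order-$r$ aggregate of $P$ is the list of rates $\E_P\prod_{j\in S}X^{(j)}$ over all sets $S$ of at most $r$ nodes.
\end{definition}

Order $2$ is the weighted graph, with its node volumes, computed over an infinitely long training period. Order $\infty$ determines $P$. A \emph{method of order $r$} receives the exact order-$r$ aggregate in place of the training stream. It still receives the recorded test stream event by event. Define
\[
\Lambda_r(\rho)=\min\{k\rho^{1/k}:\ k\text{ an integer},\ 1\le k\le r/2\}.
\]

\subsection{The price of aggregation}

\begin{theorem}\label{thm:agg}
Let $2\le r\le\infty$ and $\rho\ge2$, and let $1\le d\le N\le n_t$ be integers. In Model II, the minimax risk over predictors of order $r$ is
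\begin{equation}\label{eq:agg}
\asymp\ \min\Big\{1,\sqrt{\frac{\Lambda_r(\rho)}{\kappa d}}\Big\}.
\end{equation}
The upper bound uses only the node volumes of the test stream, and the lower bound holds for every $n_t$. In Model I with $\gamma\le1/2$ and $\rho\ge20$, the minimax risk over estimators of order $r$ is at least $c\min\{1,\sqrt{\Lambda_r(\rho)/d}\}$, for every $n_t$.
\end{theorem}

\begin{proof}[Proof outline]
For the upper bound we replace (\ref{eq:pen}) by a penalty that depends only on moments of order $2k$. For the lower bound we hide a traffic regime inside $P$ without changing its aggregate. A node with low volume may then be faulty, or it may be a weak receiver in that regime.
\end{proof}

\inlinetitle{Remarks on Theorem \ref{thm:agg}}
Fix a small target risk $\varepsilon$ and suppose that $B=\kappa d\varepsilon^2$ is large. The theorem gives the following largest tolerable drift in Model~II.
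\begin{center}
\begin{tabular}{lcc}
\toprule
Training information & $\Lambda_r(\rho)$, large $\rho$ & Largest $\rho$\\
\midrule
Pairs, or triples & $\rho$ & $\Theta(B)$\\
Order $2k$ or $2k+1$, $k$ fixed & $k\rho^{1/k}$ & $\Theta_k(B^k)$\\
Clique stream & $\Theta(\log\rho)$ & $e^{\Theta(B)}$\\
\bottomrule
\end{tabular}
\end{center}
By Theorem \ref{thm:two}, the last row is attained with $\rho N$ training events. For instance, at $\rho=\kappa d$ every predictor of order $2$ has worst-case risk bounded away from zero. The clique stream gives risk $O(\sqrt{\log(\kappa d)/(\kappa d)})$ there.

These are worst-case statements about co-occurrence \emph{rates}. The fluctuations of graphs built on short windows may reveal more than their rates, and methods that exploit them are not covered. We also make no claim on the running time of the predictors of order $r\ge4$.

\section{Conclusions}
When faults fall on independently chosen nodes, node-level detection needs no invariant conditional law. For independent losses, an overlap between past and present traffic suffices to recover the loss rates on average over the shared traffic, provided that cliques are large and streams are long enough. For bounded drift, the clique stream has an exponential advantage over the aggregated graph, and we determined the advantage over every intermediate order.

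Our constants are not optimized, and we have not evaluated the methods on data. Other open directions are the exact price of aggregation in Model I and faults whose locations are spatially correlated.

\section*{Appendix}

\subsection{Proof of Theorem \ref{thm:one}}
Fix a $\rho$-common component $R$ and define the ideal weights
\[
w_i^*=\frac{R(X_i^0)}{n_0P(X_i^0)}\le\frac\rho{n_0},\qquad v_i^*=\frac{R(X_i)}{n_tQ(X_i)}\le\bar v.
\]
Each family has expected sum $1$. Define $e_j$ and $e_j'$ by
\[
\sum_iw_i^*X_i^{0,(j)}=p_j+e_j,\qquad\sum_iv_i^*Y_i^{(j)}=\theta_jp_j+e_j'.
\]
Given $\theta_j$, both are centered sums of independent terms, and
\begin{equation}\label{eq:e}
\E e_j^2\le\rho p_j/n_0,\qquad\E e_j'^2\le\rho p_j/n_t.
\end{equation}
The weights of the algorithm remain positive. Consider the potential
\[
\Phi=\sum_i\big[w_i-w_i^*\log(n_0w_i)\big]+\sum_i\big[v_i-v_i^*\log(n_tv_i)\big].
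\]
Initially $\Phi=2$. The function $x\mapsto x-x^*\log(nx)$ decreases up to $x^*$ and increases afterwards. If $nx^*\le\rho$, it is therefore at least $x^*(1-\log\rho)$. Writing $D_j$ for the decrease of $\Phi$ in round $j$, we get
\begin{equation}\label{eq:budget}
\sum_j\E D_j\le2\log\rho.
\end{equation}
The same monotonicity shows that capping $v_i$ at $\bar v\ge v_i^*$ cannot increase $\Phi$. We will prove that
\begin{equation}\label{eq:round}
\E D_j\ge\tau\eta p_j\big(\E|\widehat\theta_j-\theta_j|-35\eta\big)-\frac{2\rho}{n_0}-\frac{2\rho}{n_t}.
\end{equation}
Summing (\ref{eq:round}) over $j$ and using (\ref{eq:budget}) gives (\ref{eq:one}).

Fix $j$ and drop it from the subscripts. Step 1 adds a total weight of at most $\bar v$. Before capping, Step 3 changes the total weight by
\[
-sza+s\sum_iv_iY_i^{(j)}=0.
\]
If $p=0$, all the updated events have ideal weight zero. Then $D\ge-\bar v$ and (\ref{eq:round}) holds. Assume now that $p>0$, and consider first the case where $j$ appears in the training stream.

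\inlinetitle{Decrease of the potential}
Since $p+e\ge0$ and $h\le1$, Step 1 decreases $\Phi$ by at least
\[
(p+e)\log(1+h)-\bar v\ge\frac{(p+e)h}2-\bar v\ge\frac{ph}4-\frac{e^2}{4p}-\bar v.
\]
We have $T\le1+16\eta\le2$, so $|s|$ and $|sz|$ are at most $\eta$. Step 3 decreases $\Phi$ by at least
\[
(p+e)\log(1-sz)+(\theta p+e')\log(1+s).
\]
For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$ and $|e\log(1+x)|\le2|ex|\le px^2+e^2/p$, and likewise for $e'$. Hence
\begin{equation}\label{eq:D}
D\ge p\Big(G+\frac h4\Big)-\frac{5e^2/4+e'^2}{p}-\bar v,
\end{equation}
where $G=s(\theta-z)-2s^2(1+z^2)$. The two choices of $s$ give
\begin{align}
z\le T:&\quad G\ge\tau\eta(\theta-z-2\eta),\label{eq:small}\\
z>T:&\quad G\ge\eta\Big(1-\frac1z\Big)-4\eta^2\ge\frac\eta2\Big(1-\frac1z\Big).\label{eq:large}
\end{align}
In (\ref{eq:small}) we used $10\tau\le2$, and in (\ref{eq:large}) we used $1-1/z>8\eta$.

\inlinetitle{Averaging over the fault}
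Let $\E'$ denote expectation given the training stream, the fault-free test stream, and the statuses and records of nodes $1,\dots,j-1$. This conditioning fixes $h$, $a$, the weights used in Step 2, and
\[
q=\frac1a\sum_iv_iX_i^{(j)}.
\]
The status of node $j$ and its losses are independent of it. We always have $z\le q$, with equality when $j$ is intact. Given $\theta$, the variable $z$ has mean $\theta q$ and variance at most $\bar vq/a$. If $h<1$ then $\bar v/a\le h$. Thus $\err=\E'|\widehat\theta-\theta|$ satisfies
\begin{equation}\label{eq:err}
\err\le|1-q|\,\E'\theta+\sqrt{2h}\qquad\text{if }q\le2,
\end{equation}
which is also true when $h=1$ because $\err\le1$. We claim that
\begin{equation}\label{eq:claim}
\E'G\ge\tau\eta\big(\err-2\sqrt{2h}-34\eta\big).
\end{equation}

Suppose that $q\le T$. Then (\ref{eq:small}) always applies, and $1-q\ge|1-q|-32\eta$. So $\E'G\ge\tau\eta(|1-q|\,\E'\theta-34\eta)$, and (\ref{eq:err}) gives the claim.

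Suppose that $q>T$, and put $\psi=1-1/q$. Then $\err\le2\psi+\sqrt{2h}$. This follows from (\ref{eq:err}) if $q\le2$, and from $\err\le1$ otherwise. With probability $\gamma$ the node is intact, and then $G\ge\eta\psi/2$ by (\ref{eq:large}). In every case $G\ge-\tau\eta(|\widehat\theta-\theta|+18\eta)$, because $z\le T$ implies $z\le\widehat\theta+16\eta$. Since $\gamma=8\tau$,
\[
\E'G\ge\tau\eta(4\psi-\err-18\eta)\ge\tau\eta\big(\err-2\sqrt{2h}-18\eta\big).
\]
This proves (\ref{eq:claim}).

\inlinetitle{Conclusion}
We have $2\tau\eta\sqrt{2h}\le h/4+8\tau^2\eta^2\le h/4+\tau\eta^2$. So (\ref{eq:D}) and (\ref{eq:claim}) yield
\[
\E'D\ge\tau\eta p(\err-35\eta)-\frac{5e^2/4+\E'e'^2}{p}-\bar v.
\]
This also holds when $j$ is absent from the training stream, since then $D=0$ and $e=-p$. Taking expectations and using (\ref{eq:e}) proves (\ref{eq:round}).

The last assertion of the theorem follows by substitution if $\sqrt{H/(\gamma d)}\le1/16$. Otherwise it holds because the risk is at most $1$. \hfill$\square$

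\subsection{Proof of Theorem \ref{thm:two} and of the upper bound in Theorem \ref{thm:agg}}
Let $\bar x=n_t^{-1}\sum_iX_i$. Then $\E\|\bar x-\mu\|_2^2\le d/n_t$ and $\E\|\bar x-\mu\|_1\le\sqrt{Nd/n_t}$.

Call a random vector $\xi$ \emph{admissible} if it is independent of the streams and its entries are i.i.d., symmetric, $\{-1,0,1\}$-valued, and nonzero with probability at most $\gamma$. For a fingerprint with $|x|\le d$ and for $|b|\le2$, the inequality $\cosh b\le1+b^2$ gives
\begin{equation}\label{eq:mgf}
\E e^{b\langle\xi,x\rangle}\le e^{\gamma db^2}.
\end{equation}

\begin{lemma}\label{lem:fit}
Let $J:\mathbb R^N\to[0,\infty)$ be any continuous penalty determined by the training information, and let $J^*(z)=\sup_u\{\langle z,u\rangle-J(u)\}$. Quantile balancing with penalty $J$ satisfies
\[
\E\|\widehat\mu-\bar x\|_1\le\frac8{\gamma-\beta}\Big(\E J(\bar x)+\sup_\xi\E J^*(2\xi)\Big),
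\]
where the supremum is over admissible vectors.
\end{lemma}

\begin{proof}
Fix one part $V$. Let $I_j$ indicate that $j$ is in $V$ and intact, and let $I_j'$ indicate that $j$ is in $V$ and rogue. Their means are $\gamma/2$ and $\beta/2$. Put $\Delta=u-\bar x$ and $\alpha=(\gamma+\beta)/4$.

The difference $(y_j-u_j)^+-(y_j-\bar x_j)^+$ equals $\Delta_j^-$ at an intact node. It is nonnegative at a lossy node, where $y_j\le\bar x_j$. It is at least $-\Delta_j^+$ at a rogue node. Therefore, for every adversary,
\[
L_V(u)-L_V(\bar x)\ge\sum_j\big[(\alpha-I_j')\Delta_j^++(I_j-\alpha)\Delta_j^-\big].
\]
Both coefficients have mean $(\gamma-\beta)/4$. By the optimality of $u^V$,
\[
\frac{\gamma-\beta}4\|u^V-\bar x\|_1\le J(\bar x)+Z_1+Z_2,
\]
where, with suprema over $u\in[0,1]^N$,
\begin{align*}
Z_1&=\sup_u\Big\{\sum_j(I_j'-\beta/2)\Delta_j^+-J(u)/2\Big\},\\
Z_2&=\sup_u\Big\{\sum_j(\gamma/2-I_j)\Delta_j^--J(u)/2\Big\}.
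\end{align*}

Condition on $J$ and $\bar x$. By Jensen's inequality, replacing each mean by an independent copy of its indicator can only increase $\E Z_1$ and $\E Z_2$. In each case the coefficients then form an admissible vector $\xi$.

Next we replace $\Delta_j^\pm$ by $\Delta_j$, one coordinate at a time, by the standard contraction argument \cite{lt}. Indeed, for a fair sign $\sigma$, a bounded function $A$ and a $1$-Lipschitz function $\phi$,
\begin{align*}
&\E\sup_\Delta\{A(\Delta)+\sigma\phi(\Delta_j)\}\\
&\quad\le\tfrac12\sup_{\Delta,\Delta'}\{A(\Delta)+A(\Delta')+|\Delta_j-\Delta_j'|\}\\
&\quad=\E\sup_\Delta\{A(\Delta)+\sigma\Delta_j\}.
\end{align*}
Since $\E\langle\xi,\bar x\rangle=0$, each of $\E Z_1$ and $\E Z_2$ is at most $\frac12\sup_\xi\E J^*(2\xi)$. Adding the errors of the two parts completes the proof.
\end{proof}

\inlinetitle{The clique stream}
Put $\ell=\log(1+4\rho)$ and $\delta=16\rho/n_0+1/n_t$. If $\ell>\gamma d$, the zero predictor has risk at most $1$ and satisfies (\ref{eq:two}), because $\kappa\le\gamma$. Otherwise take
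\[
\lambda=2\sqrt{\gamma d/\ell}\ge2,\qquad\nu=\sqrt{\gamma N/(d\delta)}.
\]
The conjugate of (\ref{eq:pen}) is
\[
J^*(z)=\lambda\log\Big(\frac1{n_0}\sum_ie^{\langle z,X_i^0\rangle/\lambda}\Big)+\frac{\|z\|_2^2}{4\nu}.
\]
By Jensen's inequality and (\ref{eq:mgf}), $\E J^*(2\xi)\le4\gamma d/\lambda+\gamma N/\nu$.

To bound $J(\bar x)$, let $W_i=Q(X_i^0)/P(X_i^0)$, so that $\E W_i=1$ and $\E W_i^2\le\rho$. Take $w_i$ proportional to $W_i$ if $\sum_iW_i\ge n_0/2$, and uniform otherwise. The second case has probability at most $4\rho/n_0$. In both cases
\[
\sum_iw_i\log(n_0w_i)\le\log\Big(n_0\sum_iw_i^2\Big)\le\log\Big(1+\frac4{n_0}\sum_iW_i^2\Big),
\]
whose expectation is at most $\ell$.

The vectors $W_i(X_i^0-\mu)$ are independent and centered, and $\|X_i^0-\mu\|_2^2\le2d$. Splitting according to the two cases,
\[
\E\Big\|\sum_iw_iX_i^0-\mu\Big\|_2^2\le4\cdot\frac{2d\rho}{n_0}+2d\cdot\frac{4\rho}{n_0}.
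\]
The vector $\bar x-\mu$ is centered and independent of the training stream. Hence $\E J(\bar x)\le\lambda\ell+\nu d\delta$. Lemma \ref{lem:fit} gives
\[
\frac1d\E\|\widehat\mu-\bar x\|_1\le32\sqrt{\frac\ell{\kappa d}}+16\sqrt{\frac{N\delta}{\kappa d}}.
\]
Adding $\E\|\bar x-\mu\|_1/d$ proves Theorem \ref{thm:two}. \hfill$\square$

\inlinetitle{Aggregates}
Let $k$ attain $\Lambda=\Lambda_r(\rho)\ge1$. If $\Lambda>\gamma d$, predict zero. Otherwise set
\begin{gather*}
\chi(z)=\big(\rho\,\E_P\langle z,X\rangle^{2k}\big)^{1/(2k)},\\
\mathcal K=\{u:\langle z,u\rangle\le\chi(z)\text{ for all }z\},
\end{gather*}
and use the penalty $J(u)=\nu\,\mathrm{dist}(u,\mathcal K)^2$, with the Euclidean distance. It depends only on the aggregate of order $2k\le r$.

Let $W=Q/P$ and $q=2k/(2k-1)\le2$. Jensen's inequality gives $\E_PW^q=\E_QW^{q-1}\le\rho^{q-1}$, so $\|W\|_{L^q(P)}\le\rho^{1/(2k)}$. By H\"older's inequality $\mu\in\mathcal K$. Hence $\E J(\bar x)\le\nu d/n_t$.

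Apply (\ref{eq:mgf}) with $b=\sqrt{k/(\gamma d)}\le1$. For $|x|\le d$,
\[
\E\langle\xi,x\rangle^{2k}\le\frac{(2k)!}{b^{2k}}\,\E\cosh(b\langle\xi,x\rangle)\le\big(4\sqrt{k\gamma d}\big)^{2k}.
\]
Since $J^*(z)\le\chi(z)+\|z\|_2^2/(4\nu)$, Jensen's inequality gives $\E J^*(2\xi)\le8\sqrt{\gamma d\Lambda}+\gamma N/\nu$. Take $\nu=\sqrt{\gamma Nn_t/d}$. Lemma \ref{lem:fit} then bounds the risk by $C\sqrt{(\Lambda+N/n_t)/(\kappa d)}$, and $N/n_t\le\Lambda$. \hfill$\square$

\subsection{Proof of the lower bounds in Theorem \ref{thm:agg}}
We use Assouad's method in the following form. Suppose that two laws of the data have overlap $\omega=\int\min(d\Prob,d\Prob')$, and that a real target differs by $\Delta$ between them. Then the average of the two expected absolute errors of any estimator is at least $\omega\Delta/2$. We draw a sign vector $\sigma$ uniformly, apply this bound to one sign with the others fixed, and sum over the nodes. The overlap is at least $\frac12(\int\sqrt{d\Prob\,d\Prob'})^2$ and at least $\frac12e^{-\mathrm{KL}(\Prob\|\Prob')}$ \cite[Lemmas 2.3 and 2.6]{tsybakov}. We call $\int\sqrt{d\Prob\,d\Prob'}$ the affinity.

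\begin{lemma}\label{lem:hide}
Let $\rho\ge2$, $r\ge2$, $0<\varepsilon\le1$ and $m\varepsilon^2\le\Lambda_r(\rho)/25$. For $\sigma\in\{\pm1\}^m$, let $Q_\sigma$ be the law of $m$ independent bits with means $(1+\sigma_b\varepsilon)/2$. There is a law $P_\sigma$ under which every set of at most $r$ bits is uniform and such that $\sum_xQ_\sigma(x)^2/P_\sigma(x)\le\rho$.
\end{lemma}

\begin{proof}
Encode bits as $\pm1$. By flipping coordinates we may assume that all $\sigma_b=1$, and we write $Q$ for $Q_\sigma$. Let $U$ be the uniform law and let $D=m\varepsilon^2$. If $D\le\log\rho$, take $P_\sigma=U$, since $(1+\varepsilon^2)^m\le\rho$.

Suppose that $D>\log\rho$, and let $k=\lfloor r/2\rfloor$. If $k\ge\log\rho$, we would have $\Lambda_r(\rho)\le e\lceil\log\rho\rceil\le2e\log\rho$, contradicting $D\le\Lambda_r(\rho)/25$. So $r$ is finite and $k<D$.

Let $f\ge0$ be a function of degree at most $r$ on the cube. Then $f_0(x)=f(x)+f(-x)$ is at least $f$ and has degree at most $2k$. Every function of degree at most $2k$ satisfies $\|f_0\|_2\le e^{2k}\|f_0\|_1$ under $U$ \cite[Theorem 9.22]{odonnell}. Moreover,
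\[
\sum_{i\le2k}\binom mi\varepsilon^{2i}\le\Big(\frac Dk\Big)^{2k}\Big(1+\frac{k\varepsilon^2}D\Big)^m\le\Big(\frac Dk\Big)^{2k}e^k.
\]
By the Fourier expansion and the Cauchy--Schwarz inequality,
\begin{align*}
\E_Qf&\le\sum_{|S|\le2k}\widehat f_0(S)\,\varepsilon^{|S|}\le2e^{5k/2}(D/k)^k\,\E_Uf\\
&\le(25D/k)^k\,\E_Uf\le\rho\,\E_Uf.
\end{align*}
So the functional $f\mapsto\rho\E_Uf-\E_Qf$ is nonnegative on nonnegative functions of degree at most $r$. By Farkas' lemma, on all functions of degree at most $r$ it is integration against some nonnegative measure $Q^c$. The law $P_\sigma=(Q+Q^c)/\rho$ has the required marginals and satisfies $Q\le\rho P_\sigma$.
\end{proof}

\inlinetitle{Model II}
Form $m=\lfloor d/g\rfloor$ groups of $g=\min\{d,\lfloor1/\kappa\rfloor\}$ nodes. The other nodes never take part in an event. Then $d/2\le mg\le d$ and $m\le\max\{1,2\kappa d\}$. Take
\[
\varepsilon=\min\big\{1/2,\sqrt{\Lambda_r(\rho)/(25m)}\big\}.
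\]
Draw $m$ bits from the laws $P_\sigma$ and $Q_\sigma$ of Lemma \ref{lem:hide}, and let every node of group $b$ copy bit $b$. The order-$r$ aggregate does not depend on $\sigma$.

Generate bit $b$ of test event $i$ as $Z_{ib}^{\sigma_b}$, where $Z_{ib}^\pm$ is the indicator of $U_{ib}\le(1\pm\varepsilon)/2$ and the $U_{ib}$ are independent and uniform on $[0,1]$. The adversary can sample these variables given the stream. If $\sigma_b=+1$, it makes all non-intact nodes of group $b$ record $Z^-$, which requires only deletions. If $\sigma_b=-1$, it makes the rogue nodes record $Z^+$ and leaves the others alone. Each node of group $b$ thus records $Z^+$ independently, with probability $\gamma$ in the first case and $\beta$ in the second.

For a node $j$ of group $b$, the predictor learns about $\sigma_b$ only through these indicators at the other $g-1$ nodes. The affinity of Bernoulli laws with means $\gamma$ and $\beta$ is at least
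\[
1-\frac{(\gamma-\beta)^2}2\Big(\frac1{\gamma+\beta}+\frac1{2-\gamma-\beta}\Big)\ge1-\kappa.
\]
Since $\kappa\le1/g$, the affinity for $g-1$ nodes is at least $1/e$. So the overlap is at least $1/(2e^2)$, while $\mu_j$ changes by $\varepsilon$. The risk is at least $c\varepsilon mg/d$, which proves (\ref{eq:agg}).

\inlinetitle{Model I}
Use $d$ nodes, one per bit. Apply Lemma \ref{lem:hide} with $\rho/10$ in place of $\rho$ and with $\varepsilon=\min\{1/2,\sqrt{\Lambda_r(\rho/10)/(25d)}\}$. By Markov's inequality, the event $\{Q_\sigma/P_\sigma\le0.8\rho\}$ has $Q_\sigma$-probability at least $7/8$. Conditioning $Q_\sigma$ on it gives a $\rho$-common component with $p_j\ge1/8$ at each of the $d$ nodes. Set
\begin{equation}\label{eq:levels}
\theta_j^-=\frac{1-\varepsilon}{1+\varepsilon}\ \text{ if }\sigma_j=+1,\qquad\theta_j^-=1\ \text{ if }\sigma_j=-1.
\end{equation}
With probability at least $1/2$, node $j$ is not intact. On that event the law of the data does not depend on $\sigma_j$, while $\theta_j$ changes by at least $\varepsilon$. So the risk is at least $c\varepsilon$. Finally, $\Lambda_r(\rho/10)\ge\Lambda_r(\rho)/10$. \hfill$\square$

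\subsection{Proof of Theorem \ref{thm:lower}}
It suffices to prove each term separately, capped at $1$.

\inlinetitle{Drift term, Model II}
This is the lower bound of Theorem \ref{thm:agg} with $r=\infty$, because a predictor that knows $P$ can simulate the training stream.

\inlinetitle{Drift term, Model I}
Form $m=\lfloor d/g\rfloor\le\max\{1,2\gamma d\}$ groups of $g=\min\{d,\lfloor1/\gamma\rfloor\}$ nodes. To generate an event, draw independent variables $A_1,\dots,A_m$, and include each node of group $b$ independently with probability $e^{A_b}$. Under $P$, each $A_b$ has density $f(x)=2\sin^2(\pi x)$ on $[-1,0]$. Under $Q_\sigma$, it has the same law if $\sigma_b=+1$, and is shifted down by $\varepsilon$ otherwise, where
\[
\varepsilon=\min\big\{1/4,\sqrt{\log(\rho/2)/(20m)}\big\}.
\]
Since $\int((\sqrt f)')^2=\pi^2$, the affinity of $f$ and its shift is at least $1-\pi^2\varepsilon^2/2\ge e^{-10\varepsilon^2}$. The two laws of $(A_1,\dots,A_m)$ thus have overlap at least $\frac12e^{-20m\varepsilon^2}\ge1/\rho$. Their normalized minimum induces a $\rho$-common component with $p_j\ge1/e$ at every node in a group.

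In group $b$, set $\theta_j^-=e^{-\varepsilon}$ if $\sigma_b=+1$, and $\theta_j^-=1$ otherwise. The group has no intact node with probability $(1-\gamma)^g\ge1/4$. On that event the law of the data does not depend on $\sigma_b$, while each $\theta_j$ in the group changes by at least $\varepsilon/2$. The risk is at least $c\varepsilon$, as required.

\inlinetitle{Training term, both models}
Form $M=\lfloor N/d\rfloor\ge N/(2d)$ blocks of $d$ nodes, and let $\varepsilon\le1/2$. Under the law $F_\sigma$, pick a block uniformly and include each of its nodes $j$ independently with probability $(1+\sigma_j\varepsilon)/2$. Each node in a block has volume at least $1/(4M)$, and flipping its sign changes this volume by $\varepsilon/M$.

Under the law $F_\sigma^\rho$, draw from $F_\sigma$ with probability $1/\rho$, and output the empty fingerprint otherwise. By convexity, $\mathrm{KL}(F_\sigma^\rho\|F_{\sigma'}^\rho)\le C\varepsilon^2/(\rho M)$ when $\sigma$ and $\sigma'$ differ in one sign.

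Take $P=F_\sigma^\rho$, $Q=R=F_\sigma$ and $\varepsilon=\frac12\min\{1,\sqrt{\rho M/n_0}\}$. Then $Q\le\rho P$, and the laws of the training stream for neighboring sign vectors have overlap at least $c$. In Model II, let the adversary do nothing. The test stream without node $j$ then does not depend on $\sigma_j$. In Model I, use the levels (\ref{eq:levels}). When $j$ is not intact, the law of the recorded test stream does not depend on $\sigma_j$. In both models, each of the $Md$ nodes contributes at least $c\varepsilon/(Md)$ to the risk, for a total of $c\varepsilon$.

\inlinetitle{Test term, Model I}
Let $F_+$ be $F_\sigma$ with all signs positive. Take $P=R=F_+$, $Q=F_+^\rho$ and $\varepsilon=\frac12\min\{1,\sqrt{\rho M/n_t}\}$. Set $\theta_j^-=1$ if $\sigma_j=+1$, and $\theta_j^-=(1-\varepsilon)/(1+\varepsilon)$ otherwise. Given the statuses, the recorded events have law $F^\rho_{\sigma'}$, where $\sigma'$ equals $+1$ at intact nodes and agrees with $\sigma$ elsewhere. Flipping the sign of a non-intact node changes $\theta_j$ by at least $\varepsilon$ and leaves an overlap of at least $c$. The risk is again at least $c\varepsilon$.

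\inlinetitle{Test term, Model II}
Use one sign per block, and let the adversary do nothing. Under $Q_\sigma$, pick a block $b$ uniformly. Include all of its nodes with probability $(1+\sigma_b\varepsilon)/2$, and none otherwise. Let $P$ be the same law with $\varepsilon=0$, so that $Q_\sigma\le2P$. Neighboring sign vectors give test streams at divergence at most $Cn_t\varepsilon^2/M$, and the volumes in block $b$ differ by $\varepsilon/M$. With $\varepsilon=\frac12\min\{1,\sqrt{M/n_t}\}$, the risk is at least $c\varepsilon$. \hfill$\square$

\end{document}
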